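# Near Bayes-optimality and sharp rates of stepwise uncertainty reduction for probabilities of failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepwise uncertainty reduction (SUR) is a standard way of choosing the evaluations of an expensive function when a probability of failure is estimated under a Gaussian process prior. It is known to be consistent. We show that, for Matérn priors and exact evaluations, looking only one step ahead costs at most logarithmic factors.

Consider any joint distribution of the input and the threshold, with a light-tailed input. If the Bayes-optimal sequential design achieves a given mean squared error with $j$ evaluations, SUR achieves it, up to $\varepsilon$, with $j\log^C(1/\varepsilon)$ evaluations. For smoothness $\nu\le1$ this holds for the unmodified strategy. For $\nu>1$, each SUR point is accompanied by a finite-difference stencil of fixed size.

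For a fixed threshold and Gaussian-like inputs, the stencil can be replaced by a pruning of the points that are already classified. For every $\nu$ and every dimension $d$ with $D=d-\min(\nu,1)>0$, the posterior variance is then almost surely $n^{-1-2\nu/D}$ up to logarithms. No sequential design has a better exponent, and every non-sequential design has a worse one.

## 1. Introduction

The probability that a system fails must often be computed from a numerical model that can only be run a small number of times. A Gaussian process prior turns the choice of the runs into a Bayesian decision problem, whose exact solution by dynamic programming is out of reach. Stepwise uncertainty reduction (SUR) strategies [2, 6] look a single step ahead: each run is chosen to minimize the uncertainty expected to remain just after it.

Bect, Bachoc and Ginsbourger [1] proved by a supermartingale argument that such strategies are consistent. Stange and Ginsbourger [16] extended the argument to vector-valued processes. It is pointed out in [1] that space-filling designs are consistent too, so that rates are needed to justify SUR, and the question is left open there.

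The quantitative results that we know of concern other algorithms or other goals. Confidence-bound and elimination algorithms for level sets are analyzed in [9, 10, 15]. A recursive partitioning method for failure probabilities of Lipschitz functions is analyzed in [3]. Guarantees for greedy criteria aimed at prediction or optimization appear in [17, 18, 19]. Occupation times have been studied under regular sampling [12], and the benefit of sampling adaptively near a boundary is familiar in active learning [5]. None of these works compares SUR for a probability of failure with the Bayes-optimal design.

Let $\xi$ be a Matérn process of smoothness $\nu$ on $\mathbb R^d$. Let $\mu$ be the joint law of a random input $U$ and a threshold $Y$. The quantity of interest and the residual uncertainty are
$$\alpha=\mu\{(u,y):\xi(u)\ge y\},\qquad H_n=\operatorname{var}_n(\alpha),$$
where the subscript denotes conditioning on the first $n$ evaluations. A constant threshold gives the excursion volume of [1, Section 4.2]. Let $R_j^*$ be the infimum of $\mathrm EH_j$ over all sequential designs. This is the smallest mean squared error achievable with $j$ evaluations.

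Our first result (Theorem 3.2) is that SUR, with a stencil if $\nu>1$, satisfies
$$\mathrm EH_n\le R_j^*+\varepsilon\qquad\text{after } j\log^C(1/\varepsilon)\text{ evaluations}.$$
The constant depends on $\mu$ only through a tail bound on $U$. The result therefore covers singular input laws, arbitrary prior means and arbitrarily rare failures.

Our second result (Theorems 4.2 and 4.3) concerns a constant threshold and uses no stencil. The search for the next point is only restricted to points whose classification is still in doubt, a kind of pruning already used in [2] to save computation. With $D=d-\min(\nu,1)$, the exponents of $1/n$ in $H_n$ are as follows. The corresponding exponent for Monte Carlo is 1.

| $(\nu,d)$ | general | $(1/2,1)$ | $(3/2,2)$ | $(5/2,2)$ | $(5/2,3)$ |
|---|---|---|---|---|---|
| non-sequential designs, at most | $(2\nu+D)/d$ | $3/2$ | $2$ | $3$ | $7/3$ |
| pruned SUR, and best possible | $(2\nu+D)/D$ | $3$ | $4$ | $6$ | $7/2$ |

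The proofs start from two observations in [1]. Let $p_n$ be the posterior probability of excursion, and measure the uncertainty about the excursion *set* by $S_n=\int\sqrt{p_n(1-p_n)}\,d\mu$. The last step of the proof of [1, Theorem 4.3], made quantitative, shows that some evaluation reduces $H_n$ by $H_n^2/S_n^2$ on average. However, [1, Remark 4.6] shows that the volume can be known exactly while the set remains unknown.

The core of the present paper is a reverse inequality that bounds $S_n$ in terms of $H_n$. Smooth priors are the delicate case, because the posterior variance can then be large at points very close to the design. The stencil prevents this from happening, whereas pruning makes it harmless.

We do not know whether SUR with neither stencil nor pruning is rate-optimal for $\nu>1$. Noisy evaluations are not treated, and the powers of the logarithms are not optimized.

Section 2 sets up the model. Section 3 compares SUR with the Bayes-optimal design. Section 4 establishes the sharp rates. Technical lemmas are proved in the appendix.

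## 2. Preliminaries: Matérn priors and sequential design

### 2.1. Model

**Standing assumptions 2.1.**

i) $\xi$ is a centered stationary Gaussian process on $\mathbb R^d$ with continuous paths. Its covariance $k$ has a spectral density bounded above and below by positive multiples of $(1+|\omega|^2)^{-\nu-d/2}$, where $\nu>0$.

ii) Evaluations are exact.

iii) $\mu$ is the law of a pair $(U,Y)\in\mathbb R^d\times\mathbb R$ such that $\mathrm P(|U|\ge x)\le B\exp(-x^b)$ for all $x>0$, with $b,B>0$.

Thus $\alpha$ can be any integral of $F(u,\xi(u))$ against the law of $U$, where $F$ is measurable and each $F(u,\cdot)$ is a distribution function. A prior mean can be absorbed into $Y$.

Let $\mathcal F_0$ be generated by a random seed independent of $\xi$, and let $\mathcal F_n$ be generated by the seed and the first $n$ evaluations. A *sequential design* is a sequence $(X_n)$ such that $X_{n+1}$ is $\mathcal F_n$-measurable. It is *non-sequential* if every $X_n$ is $\mathcal F_0$-measurable. Write $A_n=\{X_1,\dots,X_n\}$ and $\Delta_n(u)=\operatorname{dist}(u,A_n)$.

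Given $\mathcal F_n$, the process is Gaussian with mean $m_n$, covariance $k_n$ and standard deviation $\sigma_n$. The reproducing kernel Hilbert space $\mathbb H$ of $k$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm. That of $k_n$ is the subspace of functions vanishing on $A_n$. If $\mathcal B_n$ denotes its unit ball, then
$$\sigma_n(u)=\max_{f\in\mathcal B_n}f(u).\tag{2.1}$$
The same formula holds for differences and derivatives.

### 2.2. The expected gain

The expected gain of an evaluation at $x$ is
$$G_n(x)=\operatorname{var}_n\big(\mathrm E_n(\alpha\mid\xi(x))\big),$$
so that $\mathrm E_nH_{n+1}=H_n-G_n(X_{n+1})$. Let $\overline G_n$ be the essential supremum of $G_n$ under the law of $U$, and fix $\kappa\in(0,1]$. We call $X_{n+1}$ a *SUR point* if
$$G_n(X_{n+1})\ge\kappa\,\overline G_n.$$
Exact maximizers of $G_n$ qualify. For $\kappa<1$, a SUR point can always be found by drawing from the law of $U$ until the inequality holds.

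Set $p_n(u,y)=\mathrm P_n(\xi(u)\ge y)$ and
$$t_n=\frac{m_n(u)-y}{\sigma_n(u)},\qquad g_n=\frac{\operatorname{cov}_n(\alpha,\mathbf 1_{\xi(u)\ge y})^2}{p_n(1-p_n)},\qquad S_n=\int\sqrt{p_n(1-p_n)}\,d\mu,$$
with $|t_n|=\infty$ and $g_n=0$ where $\sigma_n=0$.

**Lemma 2.2.** *We have $g_n(u,y)\le G_n(u)$, $\;g_n\le p_n(1-p_n)\le e^{-t_n^2/2}$, and*
$$H_n\le\int\sqrt{g_n\,p_n(1-p_n)}\,d\mu\le\overline G_n^{1/2}S_n.\tag{2.2}$$

*Proof.* The indicator is a function of $\xi(u)$, so $g_n\le G_n$ by the Cauchy–Schwarz inequality. Since $0\le\alpha\le1$, the covariance is at most $p_n(1-p_n)$ in absolute value. The exponential bound is the Gaussian tail bound. Finally, $H_n=\int\operatorname{cov}_n(\alpha,\mathbf 1_{\xi(u)\ge y})\,d\mu$. ∎

The last identity is the one used in [1]. Inequality (2.2) is the analogue of a classical step in greedy approximation [8].

### 2.3. Conventions and regularity

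All estimates involve a small accuracy parameter $\varepsilon$. Set
$$\Lambda=\log^a(1/\varepsilon),\qquad s=\nu-\frac1{\log(1/\varepsilon)},\qquad p=\lceil\nu\rceil-1,\qquad q=\binom{d+p}{p}.$$
Let $\mathbb D$ be the centered half-open cube of half-side $\lceil\log^{2/b}(1/\varepsilon)\rceil+1$. The constant $a\ge8$ is chosen so that $\operatorname{vol}\mathbb D\le\Lambda^{1/4}$.

Constants depend only on $k,b,B,\kappa$, and $\varepsilon$ is always smaller than such a constant. We write $X=O(Y)$ for $|X|\le CY$, and
$$X\lesssim Y\quad\text{for}\quad X\le\Lambda^CY.$$
A quantity is *negligible* if it is $O(\varepsilon^A)$ for every $A$. Examples are $e^{-\Lambda}$ and the probability that $U$ is within distance 1 of $\mathbb D^c$. We shall often use that
$$\rho^s=O(\rho^\nu)\qquad\text{if }\rho\ge\varepsilon^{C}.\tag{2.3}$$

Let $\|f\|_s$ be the largest of the sup-norms of the differentials of orders $0,\dots,p$ and the $(s-p)$-Hölder constant of the last one. Let $\|f\|_{s,\mathbb D}$ be the same norm on $\mathbb D$.

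**Lemma 2.3.**

i) *If $\|f\|_{\mathbb H}\le1$, then $\|f\|_s\le\Lambda$.*

ii) *The probability that $\|\xi\|_{s,\mathbb D}>\Lambda/2$ is negligible.*

iii) *For $u$ in a ball of radius $h$, the functions $k_n(u,\cdot)$ lie within $\mathbb H$-distance $\Lambda h^s$ of a common subspace of dimension at most $q$.*

The proof is given in Appendix A.1.

### 2.4. Empty cubes

Dyadic cubes are half-open, and $\lambda Q$ is the concentric dilate of $Q$ by a factor $\lambda$. We call $Q$ *empty at time $n$* if $3Q\cap A_n=\varnothing$. At most $3^dn$ cubes of a given side are non-empty. For a function $f$ and $\eta>0$, define
$$\mu_Q(f,\eta)=\mu\{(u,y):u\in Q,\ |f(u)-y|\le\eta\}.$$
The next lemma adapts the bump functions of average-case lower bounds [14] to the nonlinear quantity $\alpha$.

**Lemma 2.4.** *There is $c_0\in(0,1]$ such that the following holds for every design, every $n$ and every dyadic $\rho\le1$, with $\eta_\rho=c_0\rho^\nu/\Lambda$. On each empty cube of side $\rho$, we have $\sigma_n\ge c_0\rho^\nu$. Moreover,*
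$$\sum_{Q\subset\mathbb D\text{ empty, of side }\rho}\mathrm E_n\,\mu_Q(\xi,\eta_\rho)^2=O\big(H_n+e^{-\Lambda^2/2}\big).$$

*Proof.* Split the empty cubes into $2^d$ families, within each of which the interiors of the cubes $2Q$ are disjoint. It suffices to treat one family.

By rescaling a fixed smooth function, we obtain functions $\psi_Q\ge0$ that equal $c_0\rho^\nu$ on $Q$ and are supported in the interior of $2Q$. For an integer $l\ge0$, the squared Sobolev norm of order $l$ of $\sum a_Q\psi_Q$ is $O(c_0^2\rho^{2\nu+d-2l})\sum a_Q^2$. By interpolation, for $c_0$ small,
$$\Big\|\sum a_Q\psi_Q\Big\|_{\mathbb H}^2\le\sum a_Q^2.$$
The $\psi_Q$ vanish on $A_n$, so (2.1) gives the first claim.

By duality, $k_n-\sum\psi_Q\otimes\psi_Q$ is a covariance. Given $\mathcal F_n$, we may therefore write
$$\xi=\xi^\circ+\sum Z_Q\psi_Q,$$
where the $Z_Q$ are independent standard normal variables, independent of $\xi^\circ$.

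Given $\xi^\circ$, the quantity $\alpha$ is a constant plus $\sum\alpha_Q(Z_Q)$. Each $\alpha_Q$ is nondecreasing, and
$$\mu_Q(\xi,\eta_\rho)\le\alpha_Q(Z_Q+2/\Lambda)-\alpha_Q(Z_Q-2/\Lambda).$$
On $[-\Lambda,\Lambda]$, a shift by $\pm2/\Lambda$ changes the normal density by a factor of at most $e^3$. Centering $\alpha_Q$ thus gives
$$\mathrm E\big(\mu_Q(\xi,\eta_\rho)^2\mathbf 1_{|Z_Q|\le\Lambda}\mid\xi^\circ\big)\le4e^3\operatorname{var}\big(\alpha_Q(Z_Q)\mid\xi^\circ\big).$$
These variances add up to $\operatorname{var}(\alpha\mid\xi^\circ)$, whose mean is at most $H_n$. The events $\{|Z_Q|>\Lambda\}$ contribute at most $2e^{-\Lambda^2/2}\sum\mu(Q\times\mathbb R)\le2e^{-\Lambda^2/2}$. ∎

## 3. Comparison with the Bayes-optimal design

### 3.1. General result

Let $\mathcal S=\{z\in\mathbb N^d:z_1+\dots+z_d\le p\}$. This set has $q$ points, and a polynomial of degree at most $p$ is determined by its values on it.

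**Definition 3.1.** A *SUR design with stencil step $\delta$* evaluates $\xi$ in blocks of $q$ points. For each multiple $n$ of $q$,
$$\{X_{n+1},\dots,X_{n+q}\}=X_{n+1}+\delta\mathcal S,$$
and $X_{n+1}$ is a SUR point if $n\ge n_0$.

For $\nu\le1$ we have $\mathcal S=\{0\}$, and this is the ordinary SUR design.

**Theorem 3.2.** *There are $C$ and $\varepsilon_0>0$, depending only on $k,b,B,\kappa$, with the following property. For every $\mu$, every $\varepsilon<\varepsilon_0$ and every $j\ge1$, any SUR design with stencil step $0<\delta\le\varepsilon^{3/\nu}$ satisfies*
$$\mathrm EH_n\le R_j^*+\varepsilon\qquad\text{for all }n\ge n_0+j\log^C(1/\varepsilon).$$

The design does not depend on $j$. For a rare failure, one can take $\varepsilon$ to be a small multiple of $(\mathrm E\alpha)^2$. The price of myopia is then polylogarithmic in $1/\mathrm E\alpha$.

### 3.2. A reverse inequality

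Fix $M$ with $\Lambda\le M\lesssim1$. We call $(u,y)$ *free* at time $n$ if
$$u\in\mathbb D,\qquad|t_n(u,y)|\le2\Lambda,\qquad\varepsilon^2\le\sigma_n(u)\le M\Delta_n(u)^\nu.$$
At such a point, the uncertainty is accounted for by the distance to the design. Let $\mathcal V_n$ be the set of free points.

Let $\mathcal Q$ be the family of dyadic cubes $Q\subset\mathbb D$ whose side $\rho_Q$ satisfies $\varepsilon^3\le\rho_Q^\nu\le1$. It has $O(\log(1/\varepsilon))$ levels. Set $M'=(2\Lambda+1)(6\sqrt d)^\nu M$. Let $\ell_K(f)$ be the $K$-th largest of the numbers
$$\mu_Q(f,\Lambda M'\rho_Q^\nu),\qquad Q\in\mathcal Q,$$
or zero if there are fewer than $K$ cubes.

**Proposition 3.3.** *For every design, every $n$ and every $K\ge1$,*
$$\int_{\mathcal V_n}e^{-t_n^2/4}\,d\mu\ \lesssim\ \sqrt{K\big(H_n+e^{-\Lambda^2/2}\big)}+K\operatorname{med}_n\ell_K(\xi),$$
*where $\operatorname{med}_n$ is a conditional median given $\mathcal F_n$.*

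*Proof.* Assign each free point $(u,y)$ to the dyadic cube $Q\ni u$ whose side $\rho$ satisfies
$$3\sqrt d\,\rho\le(\sigma_n(u)/M)^{1/\nu}<6\sqrt d\,\rho.$$
This cube is empty and belongs to $\mathcal Q$. Moreover,
$$|m_n(u)-y|+\sigma_n(u)\le M'\rho^\nu.\tag{3.1}$$
Let $I_Q$ be the integral of $e^{-t_n^2/4}$ over the points assigned to $Q$.

**a) One cube.** Write $\eta=\eta_\rho$. We claim that $I_Q^2\lesssim\mathrm E_n\mu_Q(\xi,\eta)^2$.

Cut $Q$ into $\lesssim1$ subcubes on which the error in Lemma 2.3 iii) is at most $\eta/(4\Lambda^2)$. This is possible by (2.3). By (3.1), both $m_n(u)-y$ and $\|k_n(u,\cdot)\|_{\mathbb H}$ are $\lesssim\eta$ in absolute value. A covering argument in dimension $q+1$ therefore splits the assigned points into $\lesssim1$ Borel pieces with the following property. For any two points $(u,y)$ and $(u_0,y_0)$ of a piece, the difference
$$(\xi(u)-y)-(\xi(u_0)-y_0)$$
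has conditional mean and standard deviation at most $\eta/\Lambda^2$ in absolute value.

Fix $(u_0,y_0)$ in a piece $P$, and let $t=t_n(u_0,y_0)$. We have $\Lambda\eta\le\sigma_n(u_0)\lesssim\eta$ and $|t|\le2\Lambda$. Hence
$$\mathrm P_n\big(|\xi(u_0)-y_0|\le\eta/2\big)\gtrsim e^{-t^2/2}.$$
On this event, $\xi(u_0)$ is within $2\Lambda+1$ standard deviations of its mean. Given such a value of $\xi(u_0)$, each of the above differences has mean $O(\eta/\Lambda)$ and standard deviation at most $\eta/\Lambda^2$. It is therefore at most $\eta/2$ in absolute value with probability at least $1/2$. By Fubini's theorem and Jensen's inequality,
$$\mathrm E_n\mu_Q(\xi,\eta)^2\gtrsim e^{-t^2/2}\mu(P)^2.$$
Taking the supremum over $(u_0,y_0)\in P$ and summing over the pieces proves the claim.

Lemma 2.4, applied at each level, now yields
$$\sum_{Q\in\mathcal Q}I_Q^2\lesssim H_n+e^{-\Lambda^2/2}.\tag{3.2}$$

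**b) Summation over the cubes.** We use an adaptive partition in the manner of Birman and Solomyak [4]. Let $\mu_Q^\circ$ be the mass of the points $(u,y)$ with $u\in Q$ that satisfy (3.1) for $\rho=\rho_Q$. Let $\ell^\circ$ be the $K$-th largest of these masses, and call $Q$ *heavy* if $\mu_Q^\circ>\ell^\circ$.

There are fewer than $K$ heavy cubes. By (3.2) and the Cauchy–Schwarz inequality, they contribute the first term of the proposition.

Every other cube is contained in a maximal non-heavy cube, which is either a unit cube or a child of a heavy cube. There are at most $\operatorname{vol}\mathbb D+2^dK$ such maximal cubes. Condition (3.1) passes from a cube to its ancestors. The points assigned to non-heavy cubes therefore have total mass $\lesssim K\ell^\circ$.

Finally, fix $Q$. By Markov's inequality, except with negligible conditional probability, $|\xi-m_n|\le\Lambda\sigma_n$ on at least half of the mass counted in $\mu_Q^\circ$. In that case $\mu_Q^\circ\le2\mu_Q(\xi,\Lambda M'\rho_Q^\nu)$. Since $\mathcal Q$ has at most $\varepsilon^{-C}$ elements, $\ell^\circ\le2\ell_K(\xi)$ with conditional probability greater than $1/2$. Thus $\ell^\circ\le2\operatorname{med}_n\ell_K(\xi)$. ∎

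### 3.3. A lower bound on the Bayes risk

The quantity $\ell_K$ also limits the performance of every sequential design.

**Proposition 3.4.** *For every $j\ge1$ there is an integer $K\lesssim j$ such that $K\,\mathrm E\,\ell_K(\xi)^2\le R_j^*+\varepsilon/4$.*

*Proof.* Choose a power of two $\Theta\lesssim1$ such that $\Theta^\nu\ge\Lambda^3M'/c_0$. Consider a level $\rho'\le1/\Theta$ of $\mathcal Q$, and set
$$\rho=\Theta\rho',\qquad\eta=\eta_\rho,\qquad\eta'=\Lambda M'\rho'^{\,\nu}\le\eta/\Lambda.$$
Define two sums over cubes contained in $\mathbb D$:

- $\Psi(f)$ is the sum of $\mu_Q(f,\eta)^2$ over the cubes of side $\rho$, with the $3^dj$ largest terms omitted.
- $\Psi'(f)$ is the sum of $\mu_{Q'}(f,\eta')^2$ over the cubes of side $\rho'$, with the $3^dj\Theta^d$ largest terms omitted.

A design with $j$ points leaves all but $3^dj$ cubes empty. Lemma 2.4 therefore gives
$$\mathrm E\Psi(\xi)=O\big(R_j^*+e^{-\Lambda^2/2}\big).$$

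Let $c$ be a constant with $|c|\le\eta/2$. Summing over the cubes retained in $\Psi(f)$, we have
$$\Psi'(f+c)\le\sum\mu_Q(f+c,\eta')^2\le\sum\mu_Q(f,\eta)\,\mu_Q(f+c,\eta').$$
By Fubini's theorem, the average of the last factor over $|c|\le\eta/2$ is at most $(2\eta'/\eta)\,\mu_Q(f,\eta)$. The average of $\Psi'(f+c)$ is thus at most $2\Psi(f)/\Lambda$.

Take $\chi\in\mathbb H$ equal to 1 on $\mathbb D$, with norm $O(\Lambda^{1/8})$. Since $|c|\le1/\Lambda$, the Cameron–Martin density of the law of $\xi+c\chi$ with respect to that of $\xi$ is at least $1/2$, outside an event of negligible probability. As $\Psi'\le1$, we get $\mathrm E\Psi'(\xi)\le2\mathrm E\Psi'(\xi+c)$ up to a negligible term. Averaging over $c$ gives
$$\mathrm E\Psi'(\xi)\le O(1/\Lambda)\,R_j^*+\text{negligible}.$$

Sum this over the levels $\rho'\le1/\Theta$, and omit all cubes of the remaining levels. Altogether at most $K_0\lesssim j$ cubes of $\mathcal Q$ are omitted. The squared masses of the others have an expected sum of at most $R_j^*/2+\varepsilon/8$. This sum is at least $K_0\,\ell_{2K_0}(\xi)^2$, so we can take $K=2K_0$. ∎

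### 3.4. Proof of Theorem 3.2

Let $n\ge n_0$ be a multiple of $q$, let $f\in\mathcal B_n$, and let $x+\delta\mathcal S$ be one of the evaluated stencils. The Taylor polynomial of $f$ at $x$ is $O(\Lambda\delta^s)$ on the stencil. At any point $u$ it is therefore $O(\Lambda\delta^s(1+|u-x|/\delta)^p)$. By (2.1),
$$\sigma_n(u)=O\big(\Lambda(\Delta_n(u)+\delta)^s\big).\tag{3.3}$$
If $\sigma_n(u)\ge\varepsilon^2$, this forces $\Delta_n(u)\ge\varepsilon^{3/\nu}\ge\delta$. It follows from (2.3) that $\sigma_n(u)\le\Lambda^2\Delta_n(u)^\nu$.

Take $M=\Lambda^2$. Up to a negligible term, the points that are not free then contribute to $S_n$ at most
$$Z_n=\mu\{\sigma_n<\varepsilon^2,\ |t_n|\le2\Lambda\}\le2\,\mathrm E_n\,\mu\{|\xi(u)-y|\le3\Lambda\varepsilon^2\}.$$
Since $\xi(u)$ has a bounded prior density, $\mathrm EZ_n=O(\Lambda\varepsilon^2)$.

Let $K$ be given by Proposition 3.4. A squared median is at most twice the second moment. Hence Proposition 3.3 gives, for some $L$ with $1\le L\lesssim1$,
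$$S_n^2\le LK\big(H_n+K\,\mathrm E_n\ell_K(\xi)^2+Z_n+\varepsilon^2\big).$$
By (2.2), $2H_n\le LK\overline G_n+S_n^2/(LK)$. Therefore
$$H_n\le LK\,\overline G_n+K\,\mathrm E_n\ell_K(\xi)^2+Z_n+\varepsilon^2.$$

Set $e_n=\mathrm EH_n-R_j^*-\varepsilon/2$. Taking expectations gives $e_n\le LK\,\mathrm E\overline G_n$. Since $X_{n+1}$ is a SUR point,
$$e_{n+q}\le e_n-\kappa\,\mathrm E\overline G_n\le\Big(1-\frac\kappa{LK}\Big)e_n.$$
This is the recursion familiar from greedy submodular maximization [11]. After $\lceil\kappa^{-1}LK\log(2/\varepsilon)\rceil\lesssim j$ blocks, we have $e_n\le\varepsilon/2$. As $\mathrm EH_n$ is nonincreasing, the theorem follows. ∎

**Remark 3.5.** The stencil is used only in (3.3). If each run also returns the derivatives of order less than $\nu$, then (3.3) holds with $\delta=0$. The same proof then shows that unmodified SUR competes with all designs that have access to these derivatives.

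## 4. Application to the excursion volume: sharp rates without a stencil

### 4.1. Designs and results

In this section $Y=T$ is constant, and we identify $\mu$ with the law of $U$. We assume that $\mu$ has a positive bounded density $w$ such that $\log w$ is $C^1$, with a gradient of polynomial growth. Non-degenerate Gaussian laws and their finite mixtures are examples. We also assume that
$$D=d-\min(\nu,1)>0,\qquad\text{and set}\qquad r=1+\frac{2\nu}D.$$
This excludes only the case $d=1$, $\nu\ge1$. Let $\Gamma=\{\xi\ge T\}$ and $\Gamma_n=\{m_n\ge T\}$.

**Definition 4.1.** Let $b_n$ be bounded by a power of $\log n$ for large $n$, with $b_n^2/\log n\to\infty$. Set $\mathcal C_n=\{|t_n|\le b_n\}$. A sequential design is called

i) a *plain SUR design* if $X_{n+1}$ is a SUR point for all $n\ge n_0$;

ii) a *pruned SUR design* if, for all $n\ge n_0\ge1$, we have $X_{n+1}\in\mathcal C_n$ and $G_n(X_{n+1})\ge\kappa\operatorname{ess\,sup}_{\mathcal C_n}G_n$, a previous point being repeated when $\mu(\mathcal C_n)=0$;

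iii) a *binary SUR design* if $g_n(X_{n+1})\ge\kappa\operatorname{ess\,sup}g_n$ for all $n\ge n_0$.

Pruning leaves the criterion unchanged. It discards only points whose probability of misclassification is smaller than every power of $1/n$. The binary criterion is the variance reduction expected from learning whether $x$ fails, and it needs no pruning. In all three cases the value $\xi(X_{n+1})$ is observed.

**Theorem 4.2.** *Consider a pruned or binary SUR design, or a plain SUR design if $\nu\le1$. There is $C$ such that, almost surely, for all large $n$,*
$$H_n+(\alpha-\mathrm E_n\alpha)^2\le n^{-r}\log^Cn,\qquad\mu(\Gamma\triangle\Gamma_n)\le n^{-\nu/D}\log^Cn.$$
*If $\nu\le2$, then also $\mathrm EH_n\le n^{-r}\log^Cn$ for all large $n$.*

In contrast with the example in [1, Remark 4.6], a design aimed only at the volume thus recovers the set as well.

**Theorem 4.3.** *There is $C$ such that every sequential design satisfies, almost surely, for all large $n$,*
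$$H_n\ge n^{-r}\log^{-C}n.$$
*For a non-sequential design, the same bound holds with $r$ replaced by $(2\nu+D)/d<r$.*

From now on, constants may also depend on $w$ and $T$ and, in the upper bounds, on $n_0$ and $(b_n)$. Set
$$N=\varepsilon^{-D/\nu},\qquad\text{so that}\qquad\varepsilon^2/N=N^{-r}.$$
We increase $a$ so that $b_n\le\Lambda$ for $n\le N^2$, and so that $w$ varies by a factor of at most 2 on balls of radius $1/\Lambda$ in $\mathbb D$.

### 4.2. Typical sample paths

Let $\mathcal T$ be the event on which the following hold:

- (T1) $\|\xi-T\|_{s,\mathbb D}\le\Lambda$;
- (T2) $\operatorname{vol}\{u\in\mathbb D:|\xi(u)-T|\le y\}\le\Lambda y$ for all $y\ge\varepsilon$;
- (T3) if $\nu>2$, then $|\xi-T|+|\nabla\xi|\ge\Lambda^{-d-2}$ on $\mathbb D$.

**Lemma 4.4.**

i) *We have $\mathrm P(\mathcal T^c)=O(\Lambda^{-1/2})$, and this probability is negligible if $\nu\le2$.*

ii) *Fix $M\lesssim1$. On $\mathcal T$, for $\varepsilon\le\rho^\nu\le1$, the number of cubes of side $\rho$ in $\mathbb D$ that meet $\{|\xi-T|\le\Lambda M'\rho^\nu\}$ is $\lesssim\rho^{-D}$. Moreover, there is a deterministic $K\lesssim N$ such that $\ell_K(\xi)\le\varepsilon/N$ on $\mathcal T$.*

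*Proof.* Part i) is proved in Appendix A.3.

For ii), by (T1) such a cube lies in a set of the form $\{|\xi-T|\lesssim\rho^{\min(\nu,1)}\}$. The count follows from (T2), and it is $\lesssim N$. At each level with $\rho^\nu<\varepsilon$, the masses defining $\ell_K$ add up to $\lesssim\varepsilon$, again by (T2). So $\lesssim N$ of them exceed $\varepsilon/N$. It remains to sum over the levels. ∎

### 4.3. The reverse inequality for pruned designs

Without a stencil, many points need not be free. We show that their contribution to $S_n$ can be charged to nearby free points.

**Proposition 4.5.** *Suppose that $\mathrm P_n(\mathcal T)\ge3/4$. If $\nu>1$, suppose also that*
$$|\xi(X_{i+1})-T|\le2\Lambda\,\sigma_i(X_{i+1})\quad\text{whenever }n_0\le i<n\text{ and }X_{i+1}\notin A_i.\tag{4.1}$$
*Then $S_n\lesssim\sqrt{NH_n}+\varepsilon$.*

*Proof.* Write $m=m_n-T$, and drop the index $n$ from $\sigma,t,\Delta,\mathcal B,\mathcal V$. Let $\mathcal U$ be the set of points at distance more than 1 from $\mathbb D^c$ at which $\sigma\ge\varepsilon$ and $|t|\le\Lambda$.

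If $\sigma(u)<\varepsilon$ and $|t(u)|\le\Lambda$, then $\mathrm P_n(\mathcal T,\ |\xi(u)-T|\le2\Lambda\varepsilon)\ge1/2$. By (T2), such points of $\mathbb D$ have measure $\lesssim\varepsilon$. Hence
$$S_n\lesssim\varepsilon+\int_{\mathcal U}e^{-t^2/4}d\mu.$$
By Proposition 3.3 and Lemma 4.4 ii), it suffices to find $M\lesssim1$ such that
$$\int_{\mathcal U}e^{-t^2/4}d\mu\lesssim\int_{\mathcal V}e^{-t^2/4}d\mu.\tag{4.2}$$

By (2.3), points of $\mathbb D$ with $|t|\le2\Lambda$ and $\varepsilon^2\le\sigma\lesssim\Delta^s$ are free for a suitable $M$. If $\nu\le1$, then $\sigma\le\Lambda\Delta^s$ everywhere, and we are done. Assume from now on that $\nu>1$, so that $d\ge2$. The rest of the proof has six steps.

**a) A local scale.** The processes $\xi$ and $2m_n-\xi$ have the same conditional law, so with positive conditional probability both satisfy (T1). By convexity, $\|m\|_{s,\mathbb D}\le\Lambda$.

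Set $\beta=\min(s-1,1)$ and
$$\gamma(u)=\max_{f\in\mathcal B\cup\{m\}}|\nabla f(u)|,\qquad R(u)=\big(\gamma(u)/\Lambda^5\big)^{1/\beta}\le\Lambda^{-4}.$$
We omit the argument $u$ when it is clear. For $u\in\mathcal U$ and $f\in\mathcal B\cup\{m\}$,
$$|\nabla f(v)-\nabla f(u)|\le\gamma/\Lambda^4\qquad\text{on the closed ball }B(u,R).\tag{4.3}$$
In particular, $m$ and $\sigma$ are $2\gamma$-Lipschitz on this ball. The functions $\gamma$ and $R$ stay there within a factor 2 of their values at $u$.

If $\nu>2$, taking the conditional expectation of (T3) gives
$$|m|+\sigma+\gamma\gtrsim1\qquad\text{on }\mathbb D.\tag{4.4}$$

**b) Points of large variance are free.** Let $u\in\mathbb D$ satisfy $|t(u)|\le2\Lambda$ and $\sigma(u)\ge\max(\varepsilon,\gamma R/\Lambda^5)$. We show that $\sigma\lesssim\Delta^s$ at $u$.

If $\nu\le2$, then $s=1+\beta$ and $\sigma\le\gamma\Delta+\Lambda\Delta^s$. So either $\sigma\le2\Lambda\Delta^s$ or $\sigma\le2\gamma\Delta$. In the second case $R\le2\Lambda^5\Delta$, and thus $\sigma\le2\Lambda^5R^\beta\Delta\lesssim\Delta^s$.

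If $\nu>2$, then $\sigma\ge\gamma^2/\Lambda^{10}$, and (4.4) gives $\sigma\gtrsim1$. Since $\sigma\le\Lambda\Delta$, we get $\Delta\gtrsim1$. This suffices because $\sigma=O(1)$.

It remains to treat the points $u\in\mathcal U$ such that
$$\sigma(u)<\gamma R/\Lambda^5.\tag{4.5}$$
For these points $R\ge\varepsilon$ and $|m(u)|\le\gamma R/\Lambda^4$. Moreover,
$$\gamma R\le M_0R^s\tag{4.6}$$
for some $M_0$ independent of $u$, with $1\le M_0\lesssim1$. Indeed, $\gamma R=\Lambda^5R^s$ if $\nu\le2$. If $\nu>2$, then (4.4) and (4.5) give $\gamma\gtrsim1$, and hence $R\gtrsim1$.

**c) Points of the first kind.** We say that a point $u$ satisfying (4.5) is *of the first kind* if some $u'\in B(u,R/2)$ satisfies
$$\sigma(u')\ge\gamma R/\Lambda^2\qquad\text{and}\qquad t(u')^2\le t(u)^2+2.$$
On $B(u',R/\Lambda^5)$, the functions $m$ and $\sigma$ differ from their values at $u'$ by at most $2\sigma(u')/\Lambda^3$. On this ball we therefore have $t^2\le t(u)^2+3$, and all its points are free by b). Thus
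$$w(u)e^{-t(u)^2/4}\lesssim R^{-d}\int_{\mathcal V\cap B(u,R)}e^{-t^2/4}d\mu.$$
Round $R$ up to one of $O(\log(1/\varepsilon))$ dyadic values and integrate in $u$. The contribution of the points of the first kind is then bounded as required in (4.2).

**d) The other points are close to $\{m=0\}$.** Let $u$ satisfy (4.5) without being of the first kind. We claim that $|\nabla m(u)|=\gamma$ and that there is a point $z$ with
$$m(z)=0,\qquad|z-u|\le2|m(u)|/\gamma,\qquad\sigma(z)\ge\sigma(u)/\Lambda^3.\tag{4.7}$$

For a unit vector $e$, set $\theta_e=\max_{f\in\mathcal B}\partial_ef(u)$ and $u'=u+Re/2$. By (4.3) and (4.5),
$$\sigma(u')\ge\tfrac R2\big(\theta_e-2\gamma/\Lambda^4\big),\qquad|m(u')|\le\tfrac R2\gamma\big(1+3/\Lambda^4\big).$$
If $\theta_e\ge\gamma/(2\Lambda)$, it follows that
$$\sigma(u')\ge\gamma R/\Lambda^2,\qquad|t(u')|\le(\gamma/\theta_e)\big(1+O(\Lambda^{-3})\big).\tag{4.8}$$
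If $\theta_e=\gamma$ for some $e$, then $u$ would be of the first kind. Hence $|\nabla m(u)|=\gamma$.

If $m(u)=0$, take $z=u$. Otherwise let $e=\operatorname{sign}(m(u))\nabla m(u)/\gamma$. By (4.3), $m$ vanishes at a point $z=u-le$ with $l\gamma=|m(u)|(1+O(\Lambda^{-4}))$. By (2.1) and (4.3),
$$\sigma(u)\le\sigma(z)+l\theta_e+l\gamma/\Lambda^4\le\sigma(z)+l\theta_e+2\sigma(u)/\Lambda^3.$$
Suppose that $\sigma(z)<\sigma(u)/\Lambda^3$. Then $\gamma/\theta_e\le|t(u)|(1+O(\Lambda^{-3}))\le2\Lambda$. By (4.8), $t(u')^2\le t(u)^2+O(1/\Lambda)$, so $u$ would be of the first kind. This proves (4.7).

**e) A ball without design points on $\{m=0\}$.** Keep $u$ and $z$ as in d). Set
$$\mathcal Z=\{m=0\}\cap B(u,R),\qquad M_1=\Lambda^{\nu+4}M_0,\qquad h(v)=(\sigma(v)/M_1)^{1/s}.$$
On $B(u,R)$ we have $\sigma\le3\gamma R$, so $h(v)\le R/\Lambda$ by (4.6).

Let $z_1$ maximize $h(v)-|v-z|$ over $\mathcal Z$, as in Ekeland's variational principle. Write $h=h(z_1)$ and $\sigma_*=\sigma(z_1)=M_1h^s$. Maximality gives
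$$|z_1-z|\le h,\qquad\sigma_*\ge\sigma(z),\qquad\sigma\le2^\nu\sigma_*\ \text{ on }\mathcal Z\cap B(z_1,h).\tag{4.9}$$

Use coordinates $x=(x',x_d)$ centered at $z_1$, with the last axis along $\nabla m(u)$. By (4.3), over $|x'|\le R/4$ the set $\mathcal Z$ is the graph of a function $\varphi$ with $\varphi(0)=0$ and $|\nabla\varphi|\le2/\Lambda^4$. Choose $f\in\mathcal B$ with $f(z_1)=\sigma_*$, and set $F(x')=f(x',\varphi(x'))$.

The rescaled functions $m(Rx)/(\gamma R)$ and $f(Rx)/(\gamma R)$ have $s$-norm $O(1)$ on $|x|\le1/2$. Indeed, their values and gradients are $O(1)$, and their higher differentials and Hölder constants are at most $\Lambda R^\beta/\gamma\le1$. The first function has last partial derivative at least $1/2$. By the implicit function theorem and the chain rule, $F(Rx')/(\gamma R)$ has $s$-norm $O(1)$.

On $|x'|\le h/2$, the function $F$ therefore differs from its Taylor polynomial at 0 by
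$$O(\gamma R^{1-s}h^s)=O(M_0h^s)=O(\sigma_*/\Lambda^4).$$
By (4.9), this polynomial is $O(\sigma_*)$ on the same disc. Its degree is at most $p$, so its gradient is $O(\sigma_*/h)$ there. Hence $F\ge\sigma_*/2$ for $|x'|\le c_1h$, for some constant $c_1\in(0,1/2]$.

A point $x\in B(z_1,c_1h)$ lies within $2|m(x)|/\gamma$ of $(x',\varphi(x'))$. As $\sigma$ is $2\gamma$-Lipschitz,
$$\sigma_*/2-4|m(x)|\le\sigma(x)\le2^\nu\sigma_*+4|m(x)|\qquad\text{on }B(z_1,c_1h).\tag{4.10}$$

We now use the pruning. A design point $x$ in this ball has $\sigma(x)=0$, so $|\xi(x)-T|=|m(x)|\ge\sigma_*/8$. If it was first selected at step $i+1>n_0$, then (4.1) gives
$$\sigma_i(x)\ge\sigma_*/(16\Lambda)\ge\Lambda^2h^s.$$
By Lemma A.1, the ball therefore contains only $O(\log(1/\varepsilon))$ design points.

Since $d\ge2$, that many discs of radius $2h/\Lambda$ cannot cover the disc $|x'|\le c_1h/4$. So there is a point $z_2\in\mathcal Z$ above this disc with $\Delta(z_2)\ge2h/\Lambda$. Let
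$$P=\{x\in B(z_2,h/\Lambda):|m(x)|\le\sigma_*/16\}.$$
On $P$ we have $\Delta\ge h/\Lambda$. By (4.10) we also have $|t|\le1$ and
$$\varepsilon^2\le\sigma_*/4\le\sigma=O(\sigma_*)\lesssim\Delta^s.$$
Thus $P$ consists of free points.

Since $h^{s-1}\le R^\beta$, we have $h^s/\gamma\le h/\Lambda^5$. So $P$ contains all points with $|x'-z_2'|\le h/(2\Lambda)$ and $|x_d-\varphi(x')|\le h^s/\gamma$. Therefore
$$\operatorname{vol}P\gtrsim h^{d-1+s}/\gamma.\tag{4.11}$$

**f) Summation.** By (4.7) and (4.9), $|m(u)|\le\Lambda^4M_1h^s$. Hence $|u-z|\lesssim h$, and $P$ lies within distance $\lesssim h$ of $u$.

Let $Q\ni u$ be the dyadic cube of side $\rho\in(h/2,h]$. Then $u$ belongs to
$$\widetilde Q=Q\cap\{|m|\le\Lambda^4M_1(2\rho)^s\},$$
a set that depends only on $Q$. Both $Q$ and $P$ lie in $B(u,R)$, where $\partial_dm\ge\gamma/2$ and $w$ varies by a factor of at most 2. Thus $\operatorname{vol}\widetilde Q\lesssim h^{d-1+s}/\gamma$, and (4.11) gives
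$$\mu(\widetilde Q)\lesssim\mu(P)\lesssim\int_{\mathcal V\cap\Lambda^CQ}e^{-t^2/4}d\mu.$$
Sum over the cubes $Q$ that arise in this way. They have $O(\log(1/\varepsilon))$ possible sides. For each side, the dilates $\Lambda^CQ$ overlap $\lesssim1$ times. This proves (4.2). ∎

### 4.4. Proof of Theorem 4.2

Let $\tau$ be the first $n$ such that $H_n\le N^{-r}$. Let $\tau'$ be the first $n$ such that
$$\mathrm P_n(\mathcal T)<3/4\qquad\text{or}\qquad|\xi(X_n)-m_{n-1}(X_n)|>\Lambda\sigma_{n-1}(X_n).$$
By Doob's inequality and a union bound, $\mathrm P(\tau'\le N^2)\le4\mathrm P(\mathcal T^c)$ up to a negligible term.

Proposition 4.5 applies at every time $n\le\min(\tau,N^2)$ with $n<\tau'$. To see this, it suffices to check that $|t_i(X_{i+1})|\le\Lambda$ for new points with $n_0\le i<n$. For a pruned design this holds by definition. For a binary design and $i<\tau$, Lemma 2.2 gives
$$e^{-t_i(X_{i+1})^2/2}\ge g_i(X_{i+1})\ge\kappa H_i^2\ge\kappa N^{-2r},$$
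which is enough. No condition is needed when $\nu\le1$.

Next, for $N\le n<\tau$, all three designs satisfy
$$G_n(X_{n+1})\ge\frac{\kappa H_n^2}{4S_n^2}.$$
For plain and binary designs this follows from Lemma 2.2. For pruned designs, note in addition that the complement of $\mathcal C_n$ contributes at most $e^{-b_n^2/2}\le H_n/2$ to the integral in (2.2).

Suppose that $N\le n<\min(\tau,\tau',N^2)$. Then $\varepsilon\le\sqrt{NH_n}$, so $S_n^2\lesssim NH_n$ by Proposition 4.5. For some $L\lesssim1$, we thus have
$$\mathrm E_nH_{n+1}\le\Big(1-\frac1{LN}\Big)H_n.$$
Set $N'=\lceil N\rceil+\lceil\Lambda LN\rceil\le N^2$. Iterating the last inequality gives $\mathrm E(H_{N'}\mathbf 1_{\min(\tau,\tau')>N'})\le e^{-\Lambda}$. Hence
$$\mathrm P\big(\min(\tau,\tau')>N'\big)\le N^re^{-\Lambda},$$
which is negligible. Outside an event of probability at most $4\mathrm P(\mathcal T^c)$ plus a negligible term, we conclude that
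$$\tau\le N',\qquad H_\tau\le N^{-r},\qquad S_\tau\lesssim\varepsilon.\tag{4.12}$$

If $\nu\le2$, the exceptional probability is negligible. Since $(H_n)$ is a supermartingale bounded by 1, we obtain $\mathrm EH_{N'}\le2N^{-r}$. As $N'\lesssim N$, this proves the bound in mean.

For general $\nu$, condition on $\mathcal F_\tau$. Apply the maximal inequalities to the supermartingale $H_n$ and to the martingale $\mathrm E_n\alpha$. With conditional probability $1-O(1/\Lambda)$,
$$\sup_{n\ge\tau}\big(H_n+(\alpha-\mathrm E_n\alpha)^2\big)\le\Lambda H_\tau.$$
The maximal inequality for the martingales $p_n(u)$ and $1-p_n(u)$ gives
$$\mathrm P_\tau\big(u\in\Gamma\triangle\Gamma_n\text{ for some }n\ge\tau\big)\le3\min\big(p_\tau(u),1-p_\tau(u)\big).$$
Hence $\sup_{n\ge\tau}\mu(\Gamma\triangle\Gamma_n)\le\Lambda S_\tau$ with conditional probability $1-O(1/\Lambda)$.

Along $\varepsilon=2^{-i}$, all the exceptional probabilities are $O(i^{-4})$. By the Borel–Cantelli lemma, (4.12) and the two bounds above hold almost surely for all large $i$. For a given $n$, it remains to use the largest $i$ such that $N'\le n$. ∎

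### 4.5. Proof of Theorem 4.3

Let $D'=D$ for a sequential design and $D'=d$ for a non-sequential one. For large $i$, set $n_i=2^i$ and choose a dyadic $\rho$ with $\rho^{D'}\asymp1/(i^4n_i)$. Take $\varepsilon=\rho^\nu$ and $\eta=\eta_\rho$.

Fix a unit dyadic cube $\mathbb K$, and write $\mu_Q=\mu_Q(\xi,\eta)$ for its subcubes of side $\rho$. By Lemma A.2 ii), it suffices to argue on the event
$$\liminf_{y\to0}\mu_{\mathbb K}(\xi,y)/y>0.$$

Let $W_i$ be the sum of the $\mu_Q$ over the cubes that are non-empty at time $n_i$. By the Cauchy–Schwarz inequality and Lemma A.2 i),
$$\mathrm EW_i\le\Big(3^dn_i\,\mathrm E\sum\mu_Q^2\Big)^{1/2}=O\big(\eta\sqrt{n_i\rho^D}\big).$$
For a non-sequential design, these cubes are independent of $\xi$, and so $\mathrm EW_i=O(\eta\,n_i\rho^d)$. In both cases $\sum_i\mathrm EW_i/\eta<\infty$. Therefore $W_i=o(\eta)$ almost surely.

For large $i$, the empty cubes thus carry a mass of at least $\eta/i$. By Lemma 4.4 and the Borel–Cantelli lemma, only $\lesssim\rho^{-D}$ of them have $\mu_Q>0$. By the Cauchy–Schwarz inequality, the event
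$$\mathcal A_i=\Big\{\sum_{Q\text{ empty at time }n_i}\mu_Q^2\ge i^{-C}\rho^{2\nu+D}\Big\}$$
holds for all large $i$, for a suitable constant $C$.

By optional stopping,
$$\mathrm P\Big(\mathcal A_i,\ \min_{n\le n_i}\mathrm P_n(\mathcal A_i)\le i^{-2}\Big)\le i^{-2}.$$
Hence, for all large $i$, we have $\mathrm P_n(\mathcal A_i)>i^{-2}$ for every $n\le n_i$. A cube that is empty at time $n_i$ is also empty at time $n$. Lemma 2.4 then gives
$$H_n\gtrsim\rho^{2\nu+D}\gtrsim n_i^{-(2\nu+D)/D'}\qquad\text{for all }n\le n_i.\qquad∎$$

## Appendix A: Technical results and proofs

### A.1. Proof of Lemma 2.3

Write $\lambda=\log(1/\varepsilon)$. By Fourier inversion and the Cauchy–Schwarz inequality,
$$\|f\|_s=O\Big(\int(1+|\omega|)^s|\hat f(\omega)|\,d\omega\Big)=O\big((\nu-s)^{-1/2}\big)\|f\|_{\mathbb H}=O(\sqrt\lambda)\,\|f\|_{\mathbb H}.$$
This proves i).

Apply the same bound with $s'=s+1/(2\lambda)$. It shows that the increments of the derivatives of $\xi$ of order $p$ have standard deviation $O(\sqrt\lambda\,|u-v|^{s'-p})$. By dyadic chaining, the expected $s$-norm of $\xi$ on a cube of bounded side is
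$$O\Big(\sqrt\lambda\sum_{l\ge1}\sqrt l\;2^{-l/(2\lambda)}\Big)=O(\lambda^2).$$
The linear functionals that define this norm have variance $O(\lambda)$. The Borell–Tsirelson inequality and a union bound over $O(\operatorname{vol}\mathbb D)$ overlapping cubes give ii).

For iii), take the span of the representers, in the space of $k_n$, of the derivatives of order at most $p$ at the center of the ball. By i), the Taylor remainder of any $f\in\mathcal B_n$ is at most $\Lambda h^s$ on the ball. This is the claim, by duality. ∎

### A.2. Few surprising evaluations in a small ball

The determinant argument below is in the spirit of [7].

**Lemma A.1.** *Let $\varepsilon^C\le h\le1$. For any design and any ball of radius $h$, the number $J$ of indices $i$ such that $X_{i+1}$ lies in the ball and $\sigma_i(X_{i+1})\ge\Lambda^2h^s$ is $O(\log(1/\varepsilon))$.*

*Proof.* We may assume that $J\ge2q$. Consider the prior covariance matrix of $\xi$ at these $J$ points. Its determinant is a product of successive conditional variances, and is therefore at least $(\Lambda^2h^s)^{2J}$.

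Its $q$ largest eigenvalues are at most $Jk(0,0)$. By Lemma 2.3 iii), the others add up to at most $J\Lambda^2h^{2s}$. By the arithmetic–geometric mean inequality,
$$(\Lambda^4h^{2s})^J\le\big(Jk(0,0)\big)^q\,(2\Lambda^2h^{2s})^{J-q}.$$
Thus $(\Lambda^2/2)^{J-q}\le(Jk(0,0)h^{-2s})^q$, and the result follows by taking logarithms. ∎

### A.3. Proof of Lemma 4.4 i)

Condition (T1) is covered by Lemma 2.3 ii).

Let $V(y)$ be the volume in (T2). It suffices to have $V(y)\le\Lambda y/2$ for the dyadic $y\in[\varepsilon,1]$. Since $\mathrm EV(y)=O(y\Lambda^{1/4})$, Markov's inequality and a union bound give a failure probability of $O(\Lambda^{-1/2})$.

If $\nu\le2$, then $\nu\le d$ because $D>0$. We can then use higher moments, as in the theory of local times [13]. By Lemma 2.4, the conditional standard deviation of $\xi(u)$ given its values on a finite set $A$ is at least a constant times $\min(\operatorname{dist}(u,A),1)^\nu$. Also,
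$$\int_{|z|\le1}\min(1,y|z|^{-\nu})\,dz=O\big(y\log(2/y)\big).$$
Integrating one variable at a time gives, for every integer $l\ge1$,
$$\mathrm EV(y)^l\le\Big(Cy\big(\Lambda^{1/4}+l\log(2/y)\big)\Big)^l.$$
With $l=\lceil\log(1/\varepsilon)\rceil$, Markov's inequality makes the failure probability negligible.

Finally, let $\nu>2$ and $y=\Lambda^{-d-2}$. Under (T1), the function $|\xi-T|+|\nabla\xi|$ is $2\Lambda$-Lipschitz. If (T3) fails, this function is below $3y$ on a subset of $\mathbb D$ of volume at least a constant times $(y/\Lambda)^d$. The Gaussian vector $(\xi(u),\nabla\xi(u))$ is non-degenerate, so the expected volume of that subset is $O(y^{d+1}\Lambda^{1/4})$. By Markov's inequality, the probability that (T1) holds and (T3) fails is $O(1/\Lambda)$. ∎

### A.4. Occupation of a thin strip

**Lemma A.2.** *In the setting of Section 4:*

i) *For a unit dyadic cube $\mathbb K$ and its dyadic subcubes $Q$ of side $\rho$, we have $\mathrm E\sum_Q\mu_Q(\xi,y)^2=O(y^2\rho^D)$.*

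ii) *Almost surely, some unit dyadic cube $\mathbb K$ satisfies $\liminf_{y\to0}\mu_{\mathbb K}(\xi,y)/y>0$.*

*Proof.* The density $w$ is bounded, and it is bounded away from zero on each cube. We may therefore replace $\mu$ by Lebesgue measure.

For $u,v\in\mathbb K$, the conditional standard deviation of $\xi(v)$ given $\xi(u)$ is at least a constant times $|u-v|^{\min(\nu,1)}$. This follows from (2.1), applied either to a bump or to an affine function vanishing at $u$ multiplied by a smooth cutoff. Hence
$$\mathrm P\big(|\xi(u)-T|\le y,\ |\xi(v)-T|\le y\big)=O\big(y^2|u-v|^{-\min(\nu,1)}\big).$$
Integrating over the pairs that lie in a common subcube gives i).

For ii), write $\xi=\xi^\circ+Z\chi$, where $\chi\in\mathbb H$ has norm 1 and equals a positive constant on $\mathbb K$, and $Z$ is standard normal and independent of $\xi^\circ$. Apply Lebesgue's differentiation theorem to the occupation measure of $\xi^\circ$ on $\mathbb K$. Since $Z$ has a density, $\mu_{\mathbb K}(\xi,y)/y$ converges almost surely as $y\to0$.

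This ratio is bounded in $L^2$ by i), and its mean is bounded away from zero. Its limit is therefore positive with positive probability. The event that this happens for some $\mathbb K$ is invariant under integer translations. The covariance tends to zero at infinity, so $\xi$ is mixing and this event has probability one. ∎
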